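# The Range of the Multi-Sample Niche Overlap and Inference on Its Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric niche overlap index compares each of $k$ species with the community they form together. We ask which vectors of indices can occur. In each niche dimension the answer is an explicit polytope, an affine image of a polymatroid, and every interior point is attained by normal distributions with arbitrarily prescribed distinct means. The benchmark at which all indices equal $1/2$ lies on the boundary of this polytope, so the asymptotic covariance matrix is singular under the usual null hypothesis. We derive the limit of the bootstrap Wald statistic for this hypothesis in $d$ dimensions. For identically distributed species with independent components, the asymptotic size of the Wald test tends, as $d$ grows, to zero if $k\le6$ and to one if $k\ge7$. We then show that the $kd$ equations of the hypothesis amount to $2(k-1)d$ regular restrictions, and obtain a rank test that is asymptotically exact, consistent and locally maximin.

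## 1 Introduction

Ecologists measure niche overlap in order to judge how far species rely on the same resources. Parkinson et al. (2018) proposed a rank-based index for two species. Langthaler et al. (2024) treated $k$ species by comparing each of them with a mixture of all $k$. Beck and Harrar (2026) extended this to $d$ niche dimensions and proposed bootstrap tests of the hypothesis that all $kd$ indices equal $1/2$.

Every species is part of the reference mixture, so the indices constrain one another. Which vectors of indices are possible, and where does the benchmark lie among them? To our knowledge, only coordinate bounds and two-sample results are available. The pairwise index satisfies $I(F,G)+I(G,F)\le1$, with equality when the medians agree (Parkinson et al., 2018). Beck, Langthaler and Bathke (2023) showed that, for two samples, the overlap index and the Mann–Whitney effect jointly fill a triangle.

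We determine the range for all $k$, $d$ and weights. Its inequalities resemble those of Landau (1953) and Moon (1963) for tournament scores, and their necessity follows quickly from the pairwise bound. Sufficiency is less evident, because the pairwise indices must come from distributions on a line and the index is not linear in them. We prove it by tuning one scale parameter per species, much as one strength per player is tuned in the Bradley–Terry model (Zermelo, 1929; Aldous and Kolesnik, 2022).

The benchmark turns out to be a boundary point, which changes the asymptotic theory of the tests. The closest earlier result is Theorem 2.6 of Gnettner, Kirch and Nieto-Reyes (2024). It concerns the Liu–Singh index for the univariate Tukey depth, which coincides with the pairwise overlap. For two univariate samples from one distribution, they show that the sum of the two estimated indices has a chi-square-type limit at rate $1/N$, and they build tests on this. We need such an expansion for $k$ samples, dependent components and unequal distributions, and also for bootstrap moments. Wald statistics at singular hypotheses have been studied with plug-in covariances (Dufour, Renault and Zinde-Walsh, 2013; Drton and Xiao, 2016), and the bootstrap is known to fail under first-order degeneracy (Chen and Fang, 2019). Our limit differs from the plug-in limits, because the bootstrap covariance retains a second-order term.

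Section 2 contains the results, Section 3 gives numerical examples, and Section 4 is a discussion. Proofs are in Appendix A.

### 1.1 Motivating Example

Beck and Harrar (2026) analyze three stable isotope ratios in four fish species, using data of Swanson et al. (2015) with nearly equal sample sizes. They read an index below $1/2$ as a sign of niche differentiation and refer a Wald statistic to $\chi^2_{12}$.

Take equal weights and one isotope. No four species can all have index $0.6$. The profile $(0.8,0.8,0.2,0.2)$ is impossible too, although its mean is $1/2$ and each entry is possible on its own. If any two medians differ, the mean index is necessarily below $1/2$. We will also see that the null covariance matrix for this design has rank 9, while the hypothesis imposes 18 restrictions.

## 2 Statistical Methods

### 2.1 Statistical Model

We observe $k\ge2$ independent samples $\mathbf X_{i1},\dots,\mathbf X_{in_i}$ from absolutely continuous distributions $\mathbf F_i$ on $\mathbb R^d$, and put $N=\sum_i n_i$. Fix weights $\lambda_i>0$ with sum one and let $\mathbf H=\sum_i\lambda_i\mathbf F_i$. This covers $\lambda_i=1/k$, and $\lambda_i=n_i/N$ for designs with constant sampling proportions. A superscript $(s)$ marks the $s$th component and is dropped when only one component is considered.

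For distribution functions $F,G$ on $\mathbb R$, the overlap index is
$$I(F,G)=2\int_0^1\operatorname{sgn}(u-\tfrac12)\,F(G^{-1}(u))\,du. \tag{2.1}$$
For continuous distributions, it is the probability that a draw from $F$ falls between independent draws from the lower and upper halves of $G$. The index of species $i$ is
$$I_i=I(H,F_i)=\sum_{j=1}^k\lambda_jI(F_j,F_i). \tag{2.2}$$
Let $\mathcal I^{(s)}=(I_1^{(s)},\dots,I_k^{(s)})^\top$, and let $\mathcal I\in\mathbb R^{kd}$ stack these vectors. The hypothesis of interest is
$$H_0:\ \mathcal I=\tfrac12\mathbf 1 .$$
It does not require the distributions to be equal. We call $\Delta^{(s)}=\frac12-\lambda^\top\mathcal I^{(s)}$ the *deficit* of component $s$.

### 2.2 Range of the Overlap Vector

Write $\lambda_S=\sum_{i\in S}\lambda_i$ and define
$$\mathcal P_\lambda=\Big\{x\in\mathbb R^k:\ x_i\ge\frac{\lambda_i}2\ \text{ for all } i,\quad \sum_{i\in S}\lambda_ix_i\le\lambda_S\Big(1-\frac{\lambda_S}2\Big)\ \text{ for all }S\subseteq\{1,\dots,k\}\Big\}.$$

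**Theorem 2.1.**

(a) *The set of possible values of $\mathcal I$ is exactly $\mathcal P_\lambda^{\,d}$.*

(b) *Let $d=1$. Fix continuous distribution functions $G_1,\dots,G_k$ with $G_i(0)=\frac12$, and distinct numbers $c_1,\dots,c_k$. Every interior point of $\mathcal P_\lambda$ is the overlap vector of $F_i(t)=G_i((t-c_i)/\sigma_i)$, $i=1,\dots,k$, for suitable $\sigma_i>0$.*

(c) *$\Delta^{(s)}\ge0$, with equality if and only if $F_1^{(s)},\dots,F_k^{(s)}$ have a common median.*

*Proof.* See A.2.

In the coordinates $y_i=\lambda_i(x_i-\lambda_i/2)$, the constraints say that $y\ge0$ and that $\sum_{i\in S}y_i$ is at most the total weight $\lambda_i\lambda_j$ of the pairs $\{i,j\}$ meeting $S$. This is a polymatroid. A single index ranges over $[\lambda_i/2,1-\lambda_i/2]$, which should replace the interval $[1/(2n_i),1-1/(2n_i)]$ printed in Beck and Harrar (2026).

By (b), an interior overlap vector says nothing about the shapes of the distributions or the order of their medians. The benchmark $\frac12\mathbf 1$ is not interior. It lies in the relative interior of the facet $\Delta=0$.

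### 2.3 Asymptotic Distribution and Resampling

The estimator $\widehat{\mathcal I}$ inserts the empirical distribution functions into (2.1) and (2.2). This is the definition of Beck and Harrar (2026). Their rank formula omits the summand $j=i$, about $\lambda_i/2$, which we keep.

A star denotes resampling of the observed vectors within groups. We write $\operatorname{Cov}^*$ for the exact bootstrap covariance and put $\widehat\Sigma^*=N\operatorname{Cov}^*(\widehat{\mathcal I}^*)$.

**Assumption 1.** $N/n_i\to\tau_i\in(1,\infty)$ for each $i$.

**Assumption 2.** There is a product of open intervals, possibly unbounded, on which every $\mathbf F_i$ has a positive density and outside which it has no mass. The marginal densities $f_i^{(s)}$ are continuous and positive on these intervals.

Beck and Harrar (2026, Theorem 2.1) show that $\sqrt N(\widehat{\mathcal I}-\mathcal I)$ is asymptotically $N(0,\Sigma)$. The geometry of $\mathcal P_\lambda$ determines when $\Sigma$ is singular.

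**Theorem 2.2.** *Under Assumptions 1 and 2, $\mathcal I^{(s)}$ lies on the boundary of $\mathcal P_\lambda$ if and only if $\Delta^{(s)}=0$. Each such $s$ gives a vector with $\lambda$ in block $s$ and zeros elsewhere, and these vectors span the kernel of $\Sigma$. In particular, $\Sigma$ has rank $(k-1)d$ under $H_0$.*

*Proof.* See A.4.

To describe the degenerate directions, let $m_i=F_i^{-1}(\frac12)$ and define the *median ranks* $\theta_i=H(m_i)$. Their estimators are $\hat\theta_i=\widehat H(\widehat F_i^{-1}(\frac12))$. For $\lambda_i=n_i/N$, this is the pooled rank of the $i$th sample median divided by $N$.

Put $\nu=k-1$ and $p=2\nu d$. Let $C$ be a $\nu\times k$ matrix of full rank with $C\mathbf 1=0$, and set
$$\eta=\big(C\mathcal I^{(s)},\,C\theta^{(s)}\big)_{s=1}^d\in\mathbb R^p .$$
Under $H_0$, each component has a common median $m$. With $h=\sum_i\lambda_if_i$ and $g_i=f_i(m)/h(m)$, the formula
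$$q(Cz)=2\sum_{i<j}\lambda_i\lambda_jg_ig_j(z_i-z_j)^2,\qquad z\in\mathbb R^k,$$
defines a positive definite quadratic form on $\mathbb R^\nu$. We denote it by $q_s$ for component $s$, and define $\Psi:\mathbb R^p\to\mathbb R^{kd}$ by
$$\Psi\big((\xi_s,\zeta_s)_s\big)=\big(\xi_s,\,q_s(\zeta_s)\big)_s .$$
The Wald statistic of Beck and Harrar (2026) is
$$\widehat Q_N=N(\widehat{\mathcal I}-\tfrac12\mathbf 1)^\top(\widehat\Sigma^*)^{-1}(\widehat{\mathcal I}-\tfrac12\mathbf 1).$$

**Theorem 2.3.** *Suppose that Assumptions 1 and 2 and $H_0$ hold. Then $\sqrt N\hat\eta$ converges in distribution to $L\sim N(0,V)$, where $V$, given in (A.7), is nonsingular. Jointly with this,*
$$\big(\sqrt N\,C\widehat{\mathcal I}^{(s)},\,N\widehat\Delta^{(s)}\big)_s\ \xrightarrow{d}\ \Psi(L).$$
*For fixed $x\in\mathbb R^p$ let $\Gamma(x)=\operatorname{Cov}\Psi(x+L)$. Then $\Gamma(x)$ is nonsingular, $\widehat\Sigma^*$ is nonsingular with probability tending to one, and*
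$$\widehat Q_N\ \xrightarrow{d}\ Q_\infty=\Psi(L)^\top\Gamma(L)^{-1}\Psi(L).$$

*Proof.* See A.5.

### 2.4 Hypothesis Testing

The $\chi^2_{kd}$ calibration of $\widehat Q_N$ was derived under $H_0$ and a nonsingular $\Sigma$. By Theorem 2.2, these two conditions exclude each other. Taking the Moore–Penrose inverse of $\widehat\Sigma^*$ changes nothing, since that matrix is invertible.

Fix $\alpha\in(0,1)$, and let $\alpha_\infty=P(Q_\infty>\chi^2_{kd,1-\alpha})$ be the asymptotic size of the Wald test. Below, $\circ$ denotes the entrywise product of matrices.

**Corollary 2.4.** *Under Assumptions 1 and 2, let all $\mathbf F_i$ equal $\mathbf F$ and let $\lambda_i=1/\tau_i$. Suppose that the copula of $\mathbf F$ is symmetric about its center, as it is for normal distributions. Let $R$ be the covariance matrix of the signs $\operatorname{sgn}(X^{(s)}-m^{(s)})$. Then*
$$Q_\infty\overset d=\chi^2_{\nu d}+w^\top\big[R\circ(2\nu R+4W)\big]^{-1}w,$$
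*where $W\sim\mathrm{Wishart}_d(\nu,R)$ is independent of the first term and $w$ is the diagonal of $W$. Moreover:*

(a) *For fixed $\mathbf F$, $\alpha_\infty\to1$ as $k\to\infty$.*

(b) *For independent components and fixed $k$, as $d\to\infty$, $\alpha_\infty\to0$ if $k\le6$ and $\alpha_\infty\to1$ if $k\ge7$.*

*Proof.* See A.6.

The elliptical confidence region that inverts the Wald test has limiting coverage $1-\alpha_\infty$ at these distributions.

One could restore a chi-square limit by using only the contrasts $C\widehat{\mathcal I}^{(s)}$. That would ignore alternatives in which all $k$ indices share a value below $1/2$, and such alternatives exist by Theorem 2.1. Instead, we replace each deficit by the contrasts of median ranks of which it is asymptotically a quadratic form:
$$J_N=\hat\eta^\top\big[\operatorname{Cov}^*(\hat\eta^*)\big]^{-1}\hat\eta ,$$
with $J_N=\infty$ if the matrix is singular. We reject $H_0$ when $J_N>\chi^2_{p,1-\alpha}$. The statistic uses the same resamples as $\widehat Q_N$ and needs no density estimate. Like the test of Lepage (1971), it combines location and dispersion information, but here that combination is forced by the hypothesis.

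A *local alternative* to null distributions with densities $\mathbf f_i$ is a sequence of densities $\mathbf f_{i,N}$ such that $\sqrt N(\mathbf f_{i,N}^{1/2}-\mathbf f_i^{1/2})\to\frac12a_i\mathbf f_i^{1/2}$ in $L^2$ for some scores $a_i$. We compare $J_N$ with the ANOVA-type test of Beck and Harrar (2026), which is based on $N\|\widehat{\mathcal I}-\frac12\mathbf 1\|^2/\operatorname{tr}\widehat\Sigma^*$.

**Theorem 2.5.** *Let Assumptions 1 and 2 hold.*

(a) *$H_0$ is equivalent to $\eta=0$. Under $H_0$, $J_N\xrightarrow{d}\chi^2_{2(k-1)d}$. Under every fixed alternative, $J_N\to\infty$ in probability.*

(b) *Under a local alternative, $\sqrt N\eta$ has a limit $\mu=(\mu_{\xi,s},\mu_{\zeta,s})_s$, and*
$$N\Delta^{(s)}\to q_s(\mu_{\zeta,s}),\qquad J_N\xrightarrow{d}\chi^2_p(\mu^\top V^{-1}\mu).$$
*If all $\mu_{\xi,s}$ vanish, the limiting power of the ANOVA-type test equals its limiting null rejection probability.*

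(c) *Fix $c>0$ and any sequence of tests of asymptotic level $\alpha$ at the given null distributions. There is a local alternative with $\mu^\top V^{-1}\mu=c$ under which the lower limit of their power is at most $P(\chi^2_p(c)>\chi^2_{p,1-\alpha})$, the limiting power of $J_N$.*

*Proof.* See A.7.

Thus $J_N$ detects deficits of order $1/N$, although the individual indices are estimated only to order $N^{-1/2}$.

## 3 Numerical Examples

These examples are calculations from the limit theory, not simulations.

**Example 3.1 (Size of the Range).** Take $k=4$ and equal weights. A vector is possible exactly when each entry is at least $1/8$ and its largest one, two, three and four entries sum to at most $7/8$, $3/2$, $15/8$ and $2$.

In the coordinates $4x_i-\frac12$, this is a simplex of volume $54$ with four pieces of volume $27/8$ and six of volume $1/8$ removed. So $\mathcal P_\lambda$ has volume $159/1024$. With $d=3$, as in Section 1.1, the possible vectors fill less than $0.4\%$ of $[0,1]^{12}$.

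**Example 3.2 (Asymptotic Size).** For independent components, Corollary 2.4 gives
$$Q_\infty\overset d=\chi^2_{\nu d}+\sum_{s=1}^d\frac{w_s^2}{2\nu+4w_s},\qquad w_s\ \text{i.i.d. }\chi^2_\nu .$$
The $\chi^2_{kd}$ calibration treats each summand as having mean one. The true means $\kappa_k$ are as follows.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\kappa_k$ | 0.19 | 0.37 | 0.53 | 0.70 | 0.87 | 1.04 |

At $\alpha=0.05$, a two-moment chi-square approximation gives sizes of roughly $0.02$, $0.17$ and $0.6$ for $(k,d)=(4,3)$, $(20,5)$ and $(40,10)$. The multi-sample simulations of Beck and Harrar (2026) all use $k=3$, and they find the Wald test conservative.

**Example 3.3 (Power under Shifts).** Let $d=1$, $\lambda_i=1/\tau_i$ and $F_i=N(b_i/\sqrt N,1)$. Put $B=\sum_i\lambda_i(b_i-\lambda^\top b)^2$. By symmetry $\mu_\xi=0$, while $\mu_\zeta=Cb/\sqrt{2\pi}$. Hence $N\Delta\to B/\pi$, and $J_N$ has noncentrality $2B/\pi$. The limiting power of the ANOVA-type test stays at its null value, however large $B$ is.

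## 4 Discussion

The value $1/2$ is central for a single overlap index, but it is the maximum of the weighted mean of the indices. An index below $1/2$ should be read with this in mind, since any difference between medians forces at least one such index. The same fact makes $H_0$ a boundary hypothesis. Adding the median ranks turns it into a regular one.

Our asymptotics are pointwise and exclude ties, and Corollary 2.4 lets $N$ grow before $k$ or $d$. The small-sample behavior of $J_N$ remains to be studied. We have also not constructed confidence regions for $\mathcal I$ that are uniformly valid near the facet $\Delta=0$. The methods of Bei and Navjeevan (2026) may be useful there.

## A Proofs

### A.1 Two Identities

Write $z_-=\max(-z,0)$ and $\delta(F,G)=1-I(F,G)-I(G,F)$. The following lemma makes the pairwise inequality of Parkinson et al. (2018) exact.

**Lemma A.1.** *If $F$ and $G$ have no common atom and $\rho=F\circ G^{-1}$, then*
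$$I(F,G)=1-2\int|G-\tfrac12|\,dF, \tag{A.1}$$
$$\delta(F,G)=4\int_0^1\big[\operatorname{sgn}(u-\tfrac12)(\rho(u)-\tfrac12)\big]_-\,du. \tag{A.2}$$
*If both are continuous, then $\delta(F,G)\le2|F(m)-\frac12|$ for each median $m$ of $G$, and $\delta(F,G)=0$ if and only if they share a median.*

*Proof.* The inequality $t\le G^{-1}(u)$ holds for $u>G(t-)$ and fails for $u<G(t-)$. Also $G(t-)=G(t)$ for $F$-almost all $t$. Since $2\int_a^1\operatorname{sgn}(u-\frac12)\,du=1-2|a-\frac12|$, Fubini's theorem gives (A.1).

With the roles exchanged, $I(G,F)=1-2\int_0^1|\rho-\frac12|\,du$. Subtracting a constant from $\rho$ does not change (2.1), so (A.2) follows from $|z|-z=2z_-$.

In the continuous case, the integrand in (A.2) is at most $(F(m)-\frac12)_+$ for $u<\frac12$ and at most $(F(m)-\frac12)_-$ for $u>\frac12$. This gives the bound. If $[a,b]$ is the set of medians of $G$, the integrand vanishes almost everywhere exactly when $F(a)\le\frac12\le F(b)$. ∎

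In particular, for continuous distributions, $0\le I(F,G)\le1$ and $I(F,F)=\frac12$.

### A.2 Proof of Theorem 2.1

The indices depend only on the marginals, which can be chosen separately. So let $d=1$, and write $\ell_S(x)=\lambda_S(1-\lambda_S/2)-\sum_{i\in S}\lambda_ix_i$.

*Necessity and part (c).* By (2.2), $I_i\ge\lambda_i/2$ and
$$\ell_S(\mathcal I)=\sum_{\substack{i,j\in S\\ i<j}}\lambda_i\lambda_j\,\delta(F_j,F_i)+\sum_{i\in S,\ j\notin S}\lambda_i\lambda_j\big(1-I(F_j,F_i)\big)\ \ge0. \tag{A.3}$$
For $S=\{1,\dots,k\}$, the left side is $\Delta$. It vanishes exactly when the median intervals intersect pairwise, and intervals that intersect pairwise have a common point.

*Part (b).* Let $Y_j\sim G_j$. By (A.1),
$$I(F_j,F_i)=1-2E\Big|G_i\Big(\frac{c_j-c_i+\sigma_jY_j}{\sigma_i}\Big)-\frac12\Big|,$$
which is continuous in the scales. We need two limits for $i\ne j$.

(i) *As $\sigma_i\to0$, $I(F_j,F_i)\to0$ uniformly in $\sigma_j$.* Let $D=|c_j-c_i|$ and $0<r<D$. On the event $|c_j-c_i+\sigma_jY_j|\le r$, the variable $\log|Y_j|$ lies in a fixed interval of length $\log\frac{D+r}{D-r}$. Its distribution function is uniformly continuous, so this event has small probability for small $r$, whatever $\sigma_j$ is. Off the event, the argument of $G_i$ exceeds $r/\sigma_i$ in absolute value, and $r/\sigma_i\to\infty$.

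(ii) *As $M\to\infty$, $I(F_j,F_i)\to1$ uniformly over $\sigma_i\ge M\max(1,\sigma_j)$, and $\delta(F_j,F_i)\to0$ uniformly over $\sigma_j\ge M$.* In the first case, the argument of $G_i$ is at most $(D+|Y_j|)/M$ in absolute value. In the second, Lemma A.1 gives $\delta\le2|G_j((c_i-c_j)/\sigma_j)-\frac12|$.

Let $x$ be an interior point, so that $x_i>\lambda_i/2$ for all $i$ and $\ell_S(x)>0$ for all nonempty $S$. Write $\mathcal I(\gamma)$ for the overlap vector at $\sigma_i=e^{\gamma_i}$, and let $\Pi$ be the projection onto $[-T,T]^k$. By Brouwer's theorem, the map $\gamma\mapsto\Pi(\gamma+x-\mathcal I(\gamma))$ has a fixed point $\gamma$. At this point,
$$I_i=x_i\ \text{ if }|\gamma_i|<T,\qquad I_i\ge x_i\ \text{ if }\gamma_i=-T,\qquad I_i\le x_i\ \text{ if }\gamma_i=T.$$
For large $T$, (i) shows that $\gamma_i=-T$ would imply $I_i<x_i$. So this case does not occur, and $I_i\le x_i$ for all $i$.

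Suppose that some $\gamma_i=T$. One of the $k$ intervals $(rT/k,(r+1)T/k)$, $r=0,\dots,k-1$, then contains no coordinate of $\gamma$. Let $S\neq\emptyset$ index the coordinates above that interval. Apply (ii) with $M=e^{T/k}$ to (A.3). For large $T$ we obtain
$$\ell_S(\mathcal I(\gamma))<\min_{S'\ne\emptyset}\ell_{S'}(x).$$
But $\mathcal I(\gamma)\le x$ implies $\ell_S(\mathcal I(\gamma))\ge\ell_S(x)$, a contradiction. Hence all $|\gamma_i|<T$, and $\mathcal I(\gamma)=x$.

*Boundary points.* The point with coordinates $\lambda_i/2+\epsilon$ is interior for small $\epsilon>0$. So every $x\in\mathcal P_\lambda$ is a limit of interior points $x_n$. By (b), $x_n$ is attained by normal distributions $F_{i,n}$, with mixture $H_n$.

The distribution functions $K_{i,n}=F_{i,n}\circ H_n^{-1}$ on $[0,1]$ satisfy $\sum_i\lambda_iK_{i,n}(u)=u$. Therefore $K_{i,n}$ is $1/\lambda_i$-Lipschitz. By (A.1),
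$$x_{n,i}=1-2\int_0^1|K_{i,n}(u)-\tfrac12|\,du .$$
By the Arzelà–Ascoli theorem, a subsequence converges uniformly to Lipschitz distribution functions $K_i$ whose mixture is uniform. These are absolutely continuous, and by (A.1) their overlap vector is $x$. ∎

### A.3 Expansions

Assumptions 1 and 2 are in force, and we fix one component. A tilde denotes either the empirical or the bootstrap version of a quantity. Probabilities and $L^r$ norms refer to the joint law of data and resample. Put
$$\varepsilon=\max_l\sup_t|\widetilde F_l(t)-F_l(t)|,\qquad \mathbb F_l=\sqrt N(\widetilde F_l-F_l).$$
We use two standard facts.

- The Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally for the resample, shows that $\sqrt N\varepsilon$ is bounded in every $L^r$.
- By Donsker's theorem and its bootstrap version (van der Vaart and Wellner, 1996, Theorem 3.6.1), $\mathbb F_l$ is asymptotically equicontinuous. That is, $\sup_{|t-t_0|\le r_N}|\mathbb F_l(t)-\mathbb F_l(t_0)|\to0$ in probability whenever $r_N\to0$.

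Almost surely, $\widetilde F_i$ and $\widetilde F_j$ have no common atom for $i\ne j$.

**Lemma A.2.** *We have $\|I(\widetilde F_i,\widetilde F_i)-\frac12\|_2=o(1/N)$. Moreover, with a remainder of order $1/N$ in $L^2$,*
$$\widetilde I_i-I_i=\sum_l\int\phi_{il}\,d(\widetilde F_l-F_l)+O(1/N),\qquad \phi_{il}=2\cdot1_{\{i=l\}}|H-\theta_i|-2\lambda_l|F_i-\tfrac12|. \tag{A.4}$$

*Proof.* Write $n=n_i$. Let $b_1,\dots,b_n$ be the multiplicities of the ordered observations in $\widetilde F_i$, and let $c$ be the index of $\widetilde F_i^{-1}(\frac12)$. The nonnegative function $\widetilde F_i(\widetilde F_i^{-1}(u))-u$ integrates to $b_r^2/(2n^2)$ over the $u$-interval belonging to observation $r$. By (2.1),
$$n^2\big|I(\widetilde F_i,\widetilde F_i)-\tfrac12\big|\le\Big|\sum_{r>c}b_r^2-\sum_{r<c}b_r^2\Big|+b_c^2 .$$
For the original sample, the right side is at most $2$.

For the resample, note that $|\sum_{r>c}b_r-\sum_{r<c}b_r|\le b_c$. With $S_r=\sum_{t\le r}(b_t^2-2b_t)$, the right side is therefore at most $3\max_r|S_r|+3\max_rb_r^2$. If the $b_r$ were independent Poisson(1) variables, $S_r$ would be a martingale. The bound would then have second moment $O(n)$, by Doob's inequality and $\max_r b_r^4\le\sum_r b_r^4$.

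The multinomial law arises by conditioning on $\sum_r b_r=n$, an event of probability at least $1/(e\sqrt n)$. So the true second moment is $O(n^{3/2})$, and $\|I(\widetilde F_i,\widetilde F_i)-\frac12\|_2=O(n^{-5/4})$.

Now let $j\ne i$. By (A.1),
$$I(\widetilde F_j,\widetilde F_i)-I(F_j,F_i)=-2\int|F_i-\tfrac12|\,d(\widetilde F_j-F_j)-2\int\big(|\widetilde F_i-\tfrac12|-|F_i-\tfrac12|\big)\,d\widetilde F_j .$$
Replace the last integrand by $\operatorname{sgn}(t-m_i)(\widetilde F_i-F_i)(t)$. The error is at most $2\varepsilon$ and is confined to the interval $\{|F_i-\frac12|\le\varepsilon\}$. Since $f_j/f_i$ is bounded near $m_i$, this interval has $\widetilde F_j$-mass at most a constant times $\varepsilon$. The total error is thus $O(\varepsilon^2)$.

Next replace $d\widetilde F_j$ by $dF_j$ in that integral. Given the data and resample of group $i$, the error is centered with variance at most $2\sup|\widetilde F_i-F_i|^2/n_j$. Both errors are $O(1/N)$ in $L^2$.

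Finally, $\int\operatorname{sgn}(t-m_i)1_{\{y\le t\}}\,dF_j(t)=1-F_j(m_i)-|F_j(y)-F_j(m_i)|$. Hence
$$I(\widetilde F_j,\widetilde F_i)-I(F_j,F_i)=2\int|F_j-F_j(m_i)|\,d(\widetilde F_i-F_i)-2\int|F_i-\tfrac12|\,d(\widetilde F_j-F_j)+O(1/N).$$
This also holds for $j=i$, where the two integrals cancel. Summing with weights $\lambda_j$ and using $\sum_j\lambda_j|F_j-F_j(m_i)|=|H-\theta_i|$ gives (A.4). ∎

**Lemma A.3.** *Under $H_0$, put $z_l=\mathbb F_l(m)/g_l$. Then, in $L^2$,*
$$\sqrt N\,C\tilde\theta+Cz\to0,\qquad N\widetilde\Delta-q(Cz)\to0 .$$

*Proof.* All functions $F_j-\frac12$ have the sign of $t-m$. The densities are continuous and positive at $m$, so there is a constant $K$ with $|F_j-\frac12|\le K|F_i-\frac12|$ on $\mathbb R$ for all $i,j$.

Let $\rho_{ji}=\widetilde F_j\circ\widetilde F_i^{-1}$. Since $|F_i(\widetilde F_i^{-1}(u))-u|\le\varepsilon$, we have $|\rho_{ji}(\frac12)-\frac12|\le(K+1)\varepsilon$. For the same reason, $\rho_{ji}(u)-\frac12$ has the sign of $u-\frac12$ whenever $|u-\frac12|>(K+1)\varepsilon$. Monotonicity of $\rho_{ji}$ and (A.2) now give
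$$|\tilde\theta_i-\tfrac12|\le(K+1)\varepsilon,\qquad 0\le\delta(\widetilde F_j,\widetilde F_i)\le8(K+1)^2\varepsilon^2\quad(j\ne i). \tag{A.5}$$

Put $u=\frac12+v/\sqrt N$ and $t=\widetilde F_i^{-1}(u)$. The following statements hold uniformly for bounded $v$. We have $t\to m$ in probability. By equicontinuity, the jump of $\widetilde F_i$ at $t$ is $o_P(N^{-1/2})$, so
$$\sqrt N(F_i(t)-\tfrac12)=v-\mathbb F_i(m)+o_P(1).$$
Also $F_j(t)-\frac12=(g_j/g_i+o_P(1))(F_i(t)-\frac12)$. Together these give
$$\sqrt N\big(\rho_{ji}(u)-\tfrac12\big)=g_j\big(v/g_i+z_j-z_i\big)+o_P(1). \tag{A.6}$$

Take $v=0$ and use $\sum_j\lambda_jg_j=1$. Then
$$\sqrt N(\tilde\theta_i-\tfrac12)=\sum_j\lambda_jg_jz_j-z_i+o_P(1).$$
In (A.2), only $|v|\le(K+1)\sqrt N\varepsilon=O_P(1)$ contributes. Inserting (A.6) gives four times the area of a triangle:
$$N\delta(\widetilde F_j,\widetilde F_i)=2g_ig_j(z_i-z_j)^2+o_P(1).$$
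By (A.5), these remainders are bounded in $L^4$, so they tend to zero in $L^2$. The claim for $\widetilde\Delta$ follows from Lemma A.2 and the identity
$$\widetilde\Delta=\sum_{i<j}\lambda_i\lambda_j\delta(\widetilde F_j,\widetilde F_i)+\sum_i\lambda_i^2\big(\tfrac12-I(\widetilde F_i,\widetilde F_i)\big).\qquad∎$$

### A.4 Proof of Theorem 2.2

Assumption 2 and (A.1) give $0<I(F_j,F_i)<1$. By (2.2) and (A.3), every inequality defining $\mathcal P_\lambda$ is strict, except possibly $\Delta\ge0$. This proves the first claim.

By (A.4), for $v=(v_i^{(s)})\in\mathbb R^{kd}$,
$$v^\top\Sigma v=\sum_l\tau_l\operatorname{Var}\Big(\sum_s\sum_iv_i^{(s)}\phi_{il}^{(s)}(X_{l1}^{(s)})\Big).$$
A sum of functions of separate coordinates is almost everywhere constant on a product of intervals only if each summand is. So $v^\top\Sigma v=0$ if and only if, in every component and for every $l$, the function
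$$\frac{v_l}{\lambda_l}\,|H-\theta_l|-\sum_iv_i|F_i-\tfrac12|$$
is constant on the supporting interval.

In that case, the functions $u\mapsto(v_l/\lambda_l)|u-\theta_l|$ on $(0,1)$ differ only by constants. Their slopes near $u=1$ show that $v$ is a multiple of $\lambda$ in this component. If the multiple is nonzero, the kinks $\theta_l$ coincide, so the medians agree and $\Delta=0$. Conversely, if the medians agree and $v=\lambda$, the displayed function vanishes. ∎

### A.5 Proof of Theorem 2.3

Let $e_l$ be the $l$th unit vector of $\mathbb R^k$. Define bounded functions $\psi_l:\mathbb R^d\to\mathbb R^p$ and the matrix $V$ by
$$\psi_l(x)=\Big(C\big(\phi^{(s)}_{il}(x_s)\big)_{i=1}^k,\ -\frac{1_{\{x_s\le m^{(s)}\}}}{g_l^{(s)}}\,Ce_l\Big)_{s=1}^d,\qquad V=\sum_l\tau_l\operatorname{Cov}\psi_l(\mathbf X_{l1}). \tag{A.7}$$
Put
$$\widetilde L=\sqrt N\sum_l\int\psi_l\,d(\widetilde{\mathbf F}_l-\mathbf F_l),\qquad \widetilde T=\big(\sqrt NC\widetilde{\mathcal I}^{(s)},N\widetilde\Delta^{(s)}\big)_s .$$
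Lemmas A.2 and A.3 state that
$$\sqrt N\tilde\eta-\widetilde L\to0,\qquad \widetilde T-\Psi(\widetilde L)\to0\qquad\text{in }L^2. \tag{A.8}$$
The central limit theorem gives $\widehat L\xrightarrow{d}N(0,V)$, and the first two limits follow.

*Nonsingularity.* A null vector of $V$ gives, in each component, vectors $v,u\in\mathbb R^k$ orthogonal to $\mathbf 1$ such that
$$\sum_iv_i\phi_{il}(t)-u_l1_{\{t\le m\}}/g_l$$
is almost everywhere constant for each $l$. The $\phi_{il}$ are continuous, so $u=0$. By A.4, $v$ is then a multiple of $\lambda$. As $v\perp\mathbf 1$, we get $v=0$. Thus $V$ is nonsingular.

No nontrivial linear combination of the coordinates of $\Psi$ is a constant polynomial, and $L$ has a positive density. Hence $\Gamma(x)$ is nonsingular for every $x$. It is also a polynomial in $x$.

*Bootstrap covariances.* Given the data, $L^*-\widehat L$ is a normalized sum of independent, bounded, centered vectors. Its covariance tends to $V$ in probability, and its third and fourth cumulants are $O(N^{-1/2})$. So its conditional moments up to order four converge to those of $L$.

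Since $\Psi$ is quadratic, $\operatorname{Cov}^*\Psi(L^*)$ is a polynomial in $\widehat L=O_P(1)$ whose coefficients converge to those of $\Gamma$. By Markov's inequality, the conditional second moments of the remainders in (A.8) tend to zero in probability. The Cauchy–Schwarz inequality then gives
$$N\operatorname{Cov}^*(\hat\eta^*)=V+o_P(1),\qquad \operatorname{Cov}^*(T^*)=\Gamma(\widehat L)+o_P(1). \tag{A.9}$$

*The Wald statistic.* The linear map $y\mapsto(\sqrt NCy^{(s)},-N\lambda^\top y^{(s)})_s$ is invertible and sends $\widetilde{\mathcal I}-\frac12\mathbf 1$ to $\widetilde T$. By (A.9), $\widehat\Sigma^*$ is therefore nonsingular with probability tending to one, and
$$\widehat Q_N=\widehat T^\top[\operatorname{Cov}^*(T^*)]^{-1}\widehat T .$$
The limit follows from (A.8), (A.9) and the continuous mapping theorem. ∎

### A.6 Proof of Corollary 2.4

Put $U_s=F^{(s)}(X^{(s)})$. Up to constants, the two parts of $\psi_l$ are linear in the variables $|U_s-\frac12|$ and $\operatorname{sgn}(U_s-\frac12)$, respectively. These are uncorrelated by symmetry. So the parts $\xi$ and $\zeta$ of $L$ are independent, $\Gamma$ is block diagonal, and $\xi$ contributes an independent $\chi^2_{\nu d}$ variable.

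Here $g_i=1$, and the vectors $(z_i^{(s)})_s$ converge to independent $Z_i\sim N(0,R/(4\lambda_i))$. The matrix $R$ is nonsingular by Assumption 2. Rotate the array $(2\sqrt{\lambda_i}Z_i)_i$ by an orthogonal $k\times k$ matrix with last row $(\sqrt{\lambda_i})_i$. This gives
$$2q_s(\zeta_s)=4\sum_i\lambda_i\Big(Z_{is}-\sum_j\lambda_jZ_{js}\Big)^2=\sum_{r=1}^{\nu}Y_{rs}^2,$$
where $Y_1,\dots,Y_\nu$ are independent $N(0,R)$ vectors that depend linearly on $\zeta$. Let $W=\sum_rY_rY_r^\top$. For independent copies $Y_r'$, conditionally on the $Y_r$,
$$\operatorname{Cov}\Big(\sum_r(Y_{rs}+Y'_{rs})^2,\ \sum_r(Y_{rt}+Y'_{rt})^2\Big)=2\nu R_{st}^2+4R_{st}W_{st}.$$
This proves the formula for $Q_\infty$.

(a) As $k\to\infty$, $W/\nu\to R$ in probability, and hence
$$Q_\infty/\nu\to d+\tfrac16\mathbf 1^\top(R\circ R)^{-1}\mathbf 1>d .$$
The critical value divided by $\nu$ tends to $d$.

(b) Now $R$ is the identity. As $d\to\infty$, $Q_\infty/d\to\nu+\kappa_k$ in probability, where $\kappa_k=E[w^2/(2\nu+4w)]$ and $w\sim\chi^2_\nu$. The critical value divided by $d$ tends to $\nu+1$. So it suffices to compare $\kappa_k$ with $1$.

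The function $w^2/(2\nu+4w)$ is strictly convex. Jensen's inequality gives $\kappa_k>\nu/6\ge1$ for $k\ge7$. For the other direction, size-biasing gives $\kappa_k=\nu E[w'/(2\nu+4w')]$ with $w'\sim\chi^2_{\nu+2}$. This integrand is concave, so
$$\kappa_k\le\frac{\nu(\nu+2)}{6\nu+8}<1\qquad\text{for }\nu\le5.\qquad∎$$

### A.7 Proof of Theorem 2.5

(a) Under $H_0$ the deficits vanish, so the medians agree and $\eta=0$. Conversely, if $C\theta=0$, the medians agree because $H$ is strictly increasing on the supporting interval. Then $\lambda^\top\mathcal I^{(s)}=\frac12$, and $C\mathcal I^{(s)}=0$ forces every index to equal $\frac12$.

The null limit follows from Theorem 2.3 and (A.9). Under a fixed alternative, $\hat\eta$ and $\hat\eta^*$ are bounded and converge in probability to $\eta\ne0$, by Lemma A.2 and uniqueness of the medians. Hence
$$J_N\ge\|\hat\eta\|^2/\operatorname{tr}\operatorname{Cov}^*(\hat\eta^*)\to\infty .$$

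(b) Put $\mu=\sum_lE[\psi_l(\mathbf X_{l1})a_l(\mathbf X_{l1})]$, with expectations under the null distributions. We have $\sqrt N(\mathbf f_{l,N}-\mathbf f_l)\to a_l\mathbf f_l$ in $L^1$.

The proofs of Lemmas A.2 and A.3 then apply with the deterministic marginals $F_{l,N}$ in place of $\widetilde F_l$. Indeed, $\varepsilon=O(N^{-1/2})$, and $\mathbb F_l$ converges uniformly to a continuous function. The terms $I(F_{i,N},F_{i,N})$ equal $\frac12$. Replacing $d\widetilde F_j$ by $dF_j$ costs at most $\varepsilon\|\mathbf f_{j,N}-\mathbf f_j\|_1=O(1/N)$. This gives $\sqrt N\eta\to\mu$ and $N\Delta^{(s)}\to q_s(\mu_{\zeta,s})$.

Local alternatives are contiguous to the null, and Le Cam's third lemma gives $\widehat L\xrightarrow{d}N(\mu,V)$. By contiguity, (A.8) and (A.9) remain true in probability. This yields the limit of $J_N$.

Since $\sqrt N\widehat\Delta^{(s)}=o_P(1)$, the vector $\sqrt N(\widehat{\mathcal I}-\frac12\mathbf 1)$ is, up to $o_P(1)$, a fixed linear function of the $\xi$-part of $\widehat L$. Lemma A.2 and the argument for (A.9) give $\widehat\Sigma^*\to\Sigma$ in probability. The critical value of the ANOVA-type test is a continuous function of $\widehat\Sigma^*$. Its limiting rejection probability therefore depends on the alternative only through the $\mu_{\xi,s}$.

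(c) We use the classical averaging argument. For $b$ with $b^\top V^{-1}b=c$, take
$$\mathbf f_{l,N}=(1+a_l/\sqrt N)\,\mathbf f_l,\qquad a_l=\tau_l\,b^\top V^{-1}(\psi_l-E\psi_l).$$
For large $N$ these are densities, and they form a local alternative with $\mu=b$. A Taylor expansion shows that the likelihood ratio is $\exp(b^\top V^{-1}\widehat L-c/2)+o_P(1)$. The $a_l$ are uniformly bounded, so both the ratio and this exponential are bounded in $L^2$, uniformly in $b$. The error therefore tends to zero in $L^1$.

Average over $b=\sqrt c\,V^{1/2}\omega$, with $\omega$ uniform on the unit sphere. The averaged likelihood ratio is
$$\Lambda_N=\mathcal G(\widehat L^\top V^{-1}\widehat L)+o_{L^1}(1)$$
for a positive increasing function $\mathcal G$.

Let $\varphi_N$ be the given tests, and let $\varphi_N^0$ reject when $\widehat L^\top V^{-1}\widehat L>\chi^2_{p,1-\alpha}$. Then
$$(\varphi_N-\varphi_N^0)\big(\mathcal G(\widehat L^\top V^{-1}\widehat L)-\mathcal G(\chi^2_{p,1-\alpha})\big)\le0 .$$
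Taking null expectations and using the level condition gives $\limsup E[(\varphi_N-\varphi^0_N)\Lambda_N]\le0$. So the average power of $\varphi_N$ has upper limit at most $P(\chi^2_p(c)>\chi^2_{p,1-\alpha})$, which is the limiting power of $\varphi^0_N$ at every $b$. By Fatou's lemma, the lower limit of the power of $\varphi_N$ obeys the same bound for at least one $b$. ∎
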